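# Converse theorems for state-dependent semidefinite programs with two or more inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which closed-loop trajectories can be certified by Dai's time-varying semidefinite program (SDP) for discrete-time input-affine systems in a given state-dependent representation. Up to polynomial changes of the constants, a trajectory is certifiable exactly when two conditions hold: its inputs come from gains of bounded frozen cost, and it has a Lyapunov sequence whose ratio to the state norm increases only as the state turns. Suppose that the input matrices and frozen LQR costs are bounded and that there are two uniformly independent inputs. Then the first condition reduces to an input bound and the absence of radial expansion. Moreover, every Lipschitz control Lyapunov function with geometric decay and linearly bounded inputs is reproduced by a recursively feasible version of the SDP with a polynomial cost bound. Under a stronger rank condition, tuning the state weight of the frozen Riccati equation already makes that function decrease. Counterexamples show that neither rank condition can be dropped.

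## I. Introduction

Linear matrix inequalities (LMIs) are attractive in control because a feasible point is both a controller and a proof that it works [2]. For linear state feedback the converse also holds: if the LMI is infeasible, no controller exists. For nonlinear plants, infeasibility is harder to interpret. It may be caused by the plant or by the form of the certificate.

Dai [1] recently proposed an online method for systems written as $x_{t+1}=A(x_t)x_t+B(x_t)u_t$. At each step, an SDP returns a gain and a quadratic Lyapunov function for the frozen pair $(A(x_t),B(x_t))$. Consecutive Lyapunov functions are compared at the current state only, and the cost is capped by a constant $\bar\gamma$, which we call the *budget*. The state converges as long as the programs remain feasible. We ask the converse question. Which trajectories can these constraints certify, and does every stabilizable plant have such trajectories?

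*Related work.* The sufficient conditions for feasibility in [1] require either a small change of the frozen pair over one step or a common quadratic Lyapunov function. The method belongs to the family of state-dependent Riccati equation (SDRE) designs [3]. For these designs, frozen stability does not imply stability [4], and sufficient conditions are given in [5].

The closest converse results are in continuous time and allow the representation $A(x)$ to be redesigned. Huang and Lu [6] recover the optimal feedback in this way. Shamma and Cloutier [7] obtain a stabilizing SDRE feedback from a Lyapunov function with star-convex level sets. Cloutier, Stansbery and Sznaier [8] study which feedback laws can be recovered from pointwise stable factorizations, and exhibit one that cannot. Optimization over representations is pursued in [9], [10]. For a class of second-order systems, Erdem and Alleyne [11] obtain global stability by choosing the weights.

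Prescribing the value $Kx$ of a stabilizing gain is a static output feedback problem with $n-1$ outputs. The qualitative role of a second input therefore goes back to Kimura [12], whose idea of eigenvector assignment we use. Here one must also bound the cost and make the certificates of consecutive steps compatible.

*Contribution.* We keep the representation fixed and allow any state dimension.

1. For any number of inputs, Theorem 1 characterizes the certifiable trajectories, up to polynomial changes of the constants.
2. Suppose that the input matrices and frozen LQR costs are bounded and that two inputs are uniformly independent. Theorem 2 then gives a characterization in which the representation no longer appears. Theorem 3 turns a Lipschitz control Lyapunov function (Assumption 1) into linear equalities that make the SDP recursively feasible with a polynomial budget. The level sets need not be convex or star-convex.
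3. If in addition $B$ has full column rank $m$ and $\operatorname{rank}[B\ \ AB]\ge m+2$, both uniformly, Theorem 4 shows that a suitable state weight makes the plain SDRE feedback stabilizing.
4. Both rank conditions are needed. In particular, there is a single-input plant that reaches the origin in two steps with zero input, yet diverges from an open set of states under every choice of frozen-stabilizing gains.

These are existence results. The designs use a control Lyapunov function, and we do not claim that the gains or weights depend continuously on the state.

*Outline.* Section II states the problem. Section III treats given gains and Section IV treats control design. Section V contains the counterexamples, and Section VI concludes. The propositions are proved in the Appendix.

## II. Preliminaries and problem statement

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $|v|_W^2=v^*Wv$. The distance from $y$ to $\mathbb Rx$ is $d(y,x)$. The second largest singular value of $B$ is $\sigma_2(B)$, taken to be zero if $\operatorname{rank}B\le1$.

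Throughout, $\Lambda\ge2$ bounds the data. The letter $c$ denotes an absolute constant. It is independent of the dimensions and of the data, and may change from line to line.

### B. The time-varying SDP

Consider the plant
$$x_{t+1}=f(x_t)+B(x_t)u_t,\qquad f(x)=A(x)x,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and given continuous maps $A$ and $B$. Write $A_t=A(x_t)$ and $B_t=B(x_t)$.

The *frozen cost* of a gain $K$ for a constant pair $(A,B)$ is
$$J(A,B,K)=\sum_{k\ge0}\big(\|F^k\|_F^2+\|KF^k\|_F^2\big),\qquad F=A+BK.\tag{2}$$
When finite, it is the least value of $\operatorname{tr}P+\operatorname{tr}KPK^\top$ over $P\succ0$ with $P\succeq I+FPF^\top$. Its minimum over $K$ is the LQR cost $J_*(A,B)=\operatorname{tr}W\ge n$, where $W$ solves the Riccati equation with identity weights [1, Prop. 1].

With $F_t=A_t+B_tK_t$, the constraints of the program in [1] are
$$P_t\succ0,\qquad P_t\succeq I+F_tP_tF_t^\top,\tag{3a}$$
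$$\operatorname{tr}P_t+\operatorname{tr}K_tP_tK_t^\top\le\bar\gamma,\tag{3b}$$
$$x_t^\top P_t^{-1}x_t\le x_t^\top P_{t-1}^{-1}x_t\qquad(t\ge1).\tag{3c}$$
The objective is the left side of (3b), and the input is $u_t=K_tx_t$. The substitution $Y_t=K_tP_t$ and Schur complements make this an SDP. Unlike [1], we impose (3b) at $t=0$ as well.

**Fact 1.** *Let $(K,P)$ satisfy (3a) and (3b) with $\bar\gamma=\Lambda$, and put $N(v)=(\Lambda v^\top P^{-1}v)^{1/2}$. Then $\|K\|\le\sqrt\Lambda$, and for all $v$ and all real $|\lambda|\ge1$,*
$$|v|\le N(v)\le\sqrt\Lambda\,|v|,\qquad N(Fv)\le\Big(1-\frac1{2\Lambda}\Big)N(v),\qquad |Fv-\lambda v|\ge\frac{|v|}{2\Lambda^{3/2}}.$$

Indeed, $I\preceq P\preceq\Lambda I$ gives the bounds on $K$ and $N$. It also gives $FPF^\top\preceq(1-1/\Lambda)P$, and hence the contraction. The last inequality follows from $N(Fv-\lambda v)\ge N(v)-N(Fv)$.

### C. Problem formulation

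**Definition 1.** A trajectory $(x_t,u_t)_{t\ge0}$ of (1) is *$\bar\gamma$-certifiable* if there are $(K_t,P_t)$ satisfying (3) and $u_t=K_tx_t$ for all $t$.

Any choice of objective or weights that keeps the program feasible produces such a trajectory. The problem is to describe these trajectories and to decide when they exist.

## III. Certification of given gains

We use two properties of a trajectory. Each becomes weaker as its constant $\Lambda$ increases.

**(T) Turning condition.** There are $r_t\in[1,\Lambda]$ such that, for all $t$,
$$r_{t+1}|x_{t+1}|\le(1-1/\Lambda)\,r_t|x_t|,\tag{T1}$$
$$(r_{t+1}-r_t)\,|x_{t+1}|\le\Lambda\,d(x_{t+1},x_t).\tag{T2}$$

**(R) Bounded input and no radial expansion.** For all $t$ and all real $|\lambda|\ge1$,
$$|u_t|\le\Lambda|x_t|,\qquad |x_{t+1}-\lambda x_t|\ge|x_t|/\Lambda.$$

Condition (T1) says that $r_t|x_t|$ is a Lyapunov sequence. Condition (T2) says that $r_t$ can increase by at most $\Lambda$ times the sine of the angle through which the state turns.

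A single step will be described by a triple $(x,y,\lambda)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ with
$$|x|=1,\quad |y|\le\Lambda,\quad |\lambda|\le1-1/\Lambda,\quad |\lambda-x^\top y|\le\Lambda\,d(y,x).\tag{4}$$

**Fact 2.** *Let (T) and (R) hold at a step with $x_t\ne0$. Put $x=x_t/|x_t|$, $y=x_{t+1}/|x_t|$ and $\ell=r_{t+1}|y|/r_t$. Then there is $\lambda$ with $|\lambda|\ge\ell$ such that (4) holds with constant $2\Lambda^2$.*

*Proof.* Let $\mu=x^\top y$ and $h=d(y,x)$. By symmetry, assume $\mu\ge0$. From (T1), $|y|\le\Lambda$ and $\ell\le1-1/\Lambda$. From (T2),
$$\ell\le|y|+\Lambda h\le\mu+(\Lambda+1)h.$$
Let $\lambda$ be the point of $[\ell,\,1-1/(2\Lambda)]$ nearest to $\mu$. If $\mu$ lies in this interval, then $\lambda=\mu$. If $\mu<\ell$, then $\lambda-\mu\le(\Lambda+1)h$. If $\mu>1-1/(2\Lambda)$, then (R) with the multiplier $\max\{\mu,1\}$ gives $h\ge1/(2\Lambda)$, so $\mu-\lambda\le\Lambda\le2\Lambda^2h$. ∎

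The difficulty in (3c) is that a frozen Lyapunov function can decrease too much in one step. Its successors must then start from a value that is small compared with $|x_t|^2$, and this eventually exhausts the budget. The next result limits the decrease.

**Proposition 1.** *Let $J(A,B,K)\le\Lambda$ and $F=A+BK$. Let $(x,y,\lambda)$ satisfy (4) with $y=Fx$. Then there is $P\succ0$ such that*
$$\begin{gathered}P-FPF^\top\succeq\Lambda^{-c}I,\qquad \operatorname{tr}P+\operatorname{tr}KPK^\top\le\Lambda^c,\\ x^\top P^{-1}x=1,\qquad y^\top P^{-1}y\ge\lambda^2.\end{gathered}\tag{5}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $(x_t,u_t)$ be a trajectory of (1).*

*(i) If it is $\Lambda$-certifiable, then its gains satisfy $J(A_t,B_t,K_t)\le\Lambda$, and (T) and (R) hold with constant $2\Lambda^{3/2}$.*

*(ii) Suppose that (T) holds with constant $\Lambda$, and that $u_t=K_tx_t$ with $J(A_t,B_t,K_t)\le\Lambda$ for all $t$. Then the trajectory is $\Lambda^c$-certifiable with the same gains.*

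*Proof.* (i) The bound on $J$ follows from (3a) and (3b), and (R) follows from Fact 1. Let $N_t$ be the norm associated with $P_t$ in Fact 1. Put $r_t=N_t(x_t)/|x_t|$, with $r_t=1$ if $x_t=0$. By (3c),
$$r_{t+1}|x_{t+1}|\le N_t(x_{t+1}),$$
and Fact 1 gives (T1). Now write $x_{t+1}=\mu x_t+e$ with $e\perp x_t$. Then
$$N_t(x_{t+1})\le r_t|\mu x_t|+\sqrt\Lambda\,|e|\le r_t|x_{t+1}|+\sqrt\Lambda\,d(x_{t+1},x_t),$$
which gives (T2).

(ii) By Fact 1, (R) holds with constant $2\Lambda^{3/2}$. At each step with $x_t\ne0$, Fact 2 and Proposition 1 give a matrix $\hat P_t$ satisfying (5). With the exponent $c$ so obtained, set
$$\beta=\Lambda^{c+2},\qquad P_t=\beta r_t^{-2}\hat P_t.\tag{6}$$
Since $\Lambda^c\le\beta r_t^{-2}\le\beta$, constraints (3a) and (3b) hold with budget $\Lambda^{2c+2}$. Moreover,
$$x_t^\top P_t^{-1}x_t=\frac{r_t^2|x_t|^2}{\beta},\qquad x_{t+1}^\top P_t^{-1}x_{t+1}\ge\frac{\ell^2r_t^2|x_t|^2}{\beta}=\frac{r_{t+1}^2|x_{t+1}|^2}{\beta}.$$
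These relations give (3c). If $x_t=0$, the state stays at zero and (3c) is void, so the Gramian of $F_t$ serves as $P_t$. ∎

*On the turning condition.* Geometric decay and uniform frozen stability do not imply (T). Take $A=0$ and $B=I_2$, and alternate two kinds of step. The first turns the state by a right angle and doubles its length, using a nilpotent gain. The second uses the gain $I/4$. The frozen costs are bounded, and the norm is halved every two steps. However, (T1) forces $r_t$ to be at least halved in the first kind of step, and (T2) prevents any increase in the second. No budget certifies this trajectory.

## IV. Multi-input control design

### A. The certifiable trajectories

**Definition 2.** A pair $(A,B)$ is *$\Lambda$-regular* if
$$J_*(A,B)\le\Lambda,\qquad\|B\|\le\Lambda,\qquad\sigma_2(B)\ge1/\Lambda.$$

By Theorem 1, a bound on $J_*$ is necessary for certification. Controllability is not required. Regularity implies $2\le n\le\Lambda$. It also implies $\|A\|\le\Lambda^c$, as one sees by writing $A=F-BK$ with the LQR gain.

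For a regular pair, the gain in Proposition 1 can be constructed from a prescribed input.

**Proposition 2.** *Let $(A,B)$ be $\Lambda$-regular and $|u|\le\Lambda$. Let $(x,y,\lambda)$ satisfy (4) with $y=Ax+Bu$. Then there are $K$, $P\succ0$ and $a\in\mathbb R^n$ such that (5) holds with $F=A+BK$, and*
$$Kx=u,\qquad a^\top x=1,\qquad Pa=x,\qquad |a^\top y|\ge|\lambda|.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $(x_t,u_t)$ be a trajectory of (1) along which every pair $(A_t,B_t)$ is $\Lambda$-regular. If (T) and (R) hold with constant $\Lambda$, then the trajectory is $\Lambda^c$-certifiable. In particular, it is certifiable with some budget if and only if (T) and (R) hold with some constant.*

*Proof.* Repeat the proof of Theorem 1(ii), with Proposition 2 in place of Proposition 1. If $x_t=0$, then $u_t=0$ by (R), and we use the LQR gain. Necessity is Theorem 1(i). ∎

Conditions (T) and (R) do not involve $A(x)$. Thus all representations of $f$ with uniformly regular pairs certify the same trajectories, with polynomially related budgets.

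### B. Recursive feasibility

**Assumption 1.** There are a $\Lambda$-Lipschitz function $V:\mathbb R^n\to\mathbb R$, with $V(0)=0$ and $V(x)\ge|x|$, and a set $\mathcal X=\{V\le v_0\}$, with $0<v_0\le\infty$, such that the following holds for every $x\in\mathcal X$. The pair $(A(x),B(x))$ is $\Lambda$-regular, and some $u$ with $|u|\le\Lambda|x|$ satisfies
$$V(f(x)+B(x)u)\le(1-1/\Lambda)V(x).\tag{7}$$

**Theorem 3.** *Under Assumption 1, there are numbers $\beta,\bar\gamma\le\Lambda^c$ and maps $a:\mathcal X\setminus\{0\}\to\mathbb R^n$ and $k:\mathcal X\setminus\{0\}\to\mathbb R^m$ with the following property. Add to (3) the linear equalities*
$$P_t\,a(x_t)=x_t,\qquad Y_t\,a(x_t)=k(x_t).\tag{8}$$
*For every $x_0\in\mathcal X\setminus\{0\}$, the resulting SDP is feasible at all times, whichever feasible solutions are applied. Every such sequence of solutions satisfies*
$$x_t^\top P_t^{-1}x_t=\frac{V(x_t)^2}{\beta},\qquad V(x_{t+1})\le\Big(1-\frac1{2\Lambda}\Big)V(x_t).$$

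*Proof.* Fix $x\in\mathcal X\setminus\{0\}$ and take $u$ from (7). The span of the two leading right singular vectors of $B(x)$ contains a unit vector $v$ with $B(x)v\perp x$. This vector satisfies $|B(x)v|\ge1/\Lambda$. For at least one choice of sign, the input
$$k(x)=u\pm\frac{|x|}{2\Lambda^3}\,v$$
gives a successor $y=f(x)+B(x)k(x)$ with
$$d(y,x)\ge\frac{|x|}{2\Lambda^4},\qquad V(y)\le\Big(1-\frac1{2\Lambda}\Big)V(x).\tag{9}$$
In particular, $y\in\mathcal X\setminus\{0\}$.

Put $r(x)=V(x)/|x|\in[1,\Lambda]$. We have
$$(r(y)-r(x))|y|\le V(y)\le\Lambda|x|\le2\Lambda^5d(y,x),$$
so this step satisfies (T) and (R) with constant $2\Lambda^5$. Apply Fact 2 and Proposition 2, and scale as in (6). This gives $K(x)$ and $P(x)$ satisfying (3a), (3b) and $K(x)x=k(x)$, with a budget independent of $x$.

Define $a(x)=P(x)^{-1}x$. Then $P(x)$ and $Y(x)=K(x)P(x)$ satisfy (8). The conclusions of Proposition 2 become
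$$a(x)^\top x=\frac{V(x)^2}{\beta},\qquad |a(x)^\top y|\ge\frac{V(x)V(y)}{\beta}.$$
This proves feasibility at $t=0$.

Now let $(P,Y)$ be any feasible solution at the state $x$. By (8), its input is $YP^{-1}x=k(x)$, and $x^\top P^{-1}x=V(x)^2/\beta$. The Cauchy–Schwarz inequality gives
$$y^\top P^{-1}y\ge\frac{(a(x)^\top y)^2}{a(x)^\top Pa(x)}\ge\frac{V(y)^2}{\beta}=y^\top P(y)^{-1}y.$$
Hence $(P(y),Y(y))$ is feasible at the next step. ∎

The next two consequences do not assume that a control Lyapunov function is given.

**Corollary 1.** *Suppose that all pairs $(A(x),B(x))$ are $\Lambda$-regular and that, for some $L$ and all $x,x'$,*
$$|f(x)-f(x')|\le L|x-x'|,\qquad\|B(x)-B(x')\|\,|x|\le L|x-x'|.$$
*Then the following are equivalent.*

*(a) For some $\bar\gamma$, every initial state has a $\bar\gamma$-certifiable trajectory.*

*(b) For some $M$ and some $\rho\in(0,1)$, every initial state has a trajectory with $|x_t|+|u_t|\le M\rho^t|x_0|$.*

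*Proof.* Theorem 1(i) shows that (a) implies (b). For the converse we use a finite-horizon argument familiar from predictive control [14]. Let
$$V_T(x)=\min\sum_{t<T}(|x_t|+|u_t|),$$
where the minimum is over trajectories starting at $x$. With $S=M/(1-\rho)$, we have $|x|\le V_T(x)\le S|x|$ for $T\ge1$.

An optimal first input at $x$ has norm at most $S|x|$. Using the same input at $x'$ shows that
$$\operatorname{Lip}(V_{T+1})\le1+L(1+S)\operatorname{Lip}(V_T).$$
Thus every $V_T$ is Lipschitz.

Along an optimal trajectory, some $j\in\{1,\dots,T-1\}$ has $|x_j|\le S|x|/(T-1)$. Following that trajectory from $x_1$ to $x_j$ and then using (b) gives
$$V_T(x_1)\le V_T(x)-|x|+\frac{S^2|x|}{T-1}.$$
For $T\ge2S^2+1$, the right side is at most $(1-1/(2S))V_T(x)$. So $V_T$ satisfies Assumption 1 on $\mathbb R^n$ with a larger constant, and Theorem 3 applies. The zero trajectory is certified by the LQR gain. ∎

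**Corollary 2.** *Suppose that $(A(x),B(x))$ is stabilizable and $\operatorname{rank}B(x)\ge2$ for every $x$. Then an initial state has a certifiable trajectory, for some budget, if and only if some input sequence drives it asymptotically to the origin.*

*Proof.* Necessity follows from (T1). For sufficiency, assume $x_0\ne0$. A stabilizing gain has bounded cost at all nearby states, so the pairs are regular with a common constant on each compact set. Let $W$ be the Riccati solution at the origin. By continuity, $V(x)=|x|_W$ satisfies Assumption 1 on a small sublevel set $\mathcal X$.

Choose inputs that bring $x_T$ into the interior of $\mathcal X$. Perturb $u_0,\dots,u_{T-1}$ successively, in the directions used for (9), by sufficiently small amounts. This achieves $d(x_{t+1},x_t)>0$ for $t<T$ while keeping $x_T\in\mathcal X$. For $t\ge T$, use the feedback $k$ and the weights $r_t=r(x_t)$ from the proof of Theorem 3.

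Finally, choose $r_{T-1},\dots,r_0\ge1$ in that order so that $r_t|x_t|\ge2r_{t+1}|x_{t+1}|$. The trajectory is bounded and satisfies (T) and (R) with some constant. Theorem 2 applies. ∎

### C. Stabilization by the state weight alone

We now drop the coupling constraint and use the LQR gain of the frozen pair with weights $Q(x)$ and $R=I$. This is the SDRE feedback. Let the columns of $U_2(x)$ and $U_1(x)$ be orthonormal bases of $\operatorname{im}B(x)$ and of its orthogonal complement, respectively.

**Theorem 4.** *Let Assumption 1 hold. Suppose also that, on $\mathcal X$,*
$$B^\top B\succeq\Lambda^{-2}I,\qquad\sigma_2(U_1^\top AU_2)\ge1/\Lambda.\tag{10}$$
*Then there are weights $I\preceq Q(x)\preceq\Lambda^cI$ for which the SDRE successor $x^+$ satisfies*
$$V(x^+)\le\Big(1-\frac1{4\Lambda}\Big)V(x)\qquad\text{for all }x\in\mathcal X.$$

The second condition in (10) is a uniform version of $\operatorname{rank}[B\ \ AB]\ge m+2$. The proof combines Proposition 2 with the classical use of large weights to select an invariant subspace [13].

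*Proof.* Fix $x\ne0$ and freeze all matrices at $x$. Put $\bar A=U_1^\top AU_1$ and $\bar B=U_1^\top AU_2$. Each trajectory $\xi_j$ of $(A,B)$ gives a trajectory of $(\bar A,\bar B)$ with state $U_1^\top\xi_j$ and input $U_2^\top\xi_j$. Therefore $J_*(\bar A,\bar B)\le\Lambda$, and the reduced pair is $\Lambda^c$-regular.

Let $y$ be the successor in (7), and put $y_i=U_i^\top y$. Note that $|y|\le\Lambda|x|$. We first find $G$ such that
$$J(\bar A,\bar B,G)\le\Lambda^c,\qquad V(y')\le\Big(1-\frac1{2\Lambda}\Big)V(x),\qquad y':=(U_1+U_2G)y_1.\tag{11}$$

If $|y_1|\le|x|/(2\Lambda^2)$, let $G$ be the LQR gain of the reduced pair. Then $|y'|^2\le\Lambda|y_1|^2$, so $V(y')\le V(x)/2$.

Otherwise, argue as for (9) to choose $y_2'$ with
$$|y_2'-y_2|\le\frac{|x|}{2\Lambda^2},\qquad d(\bar Ay_1+\bar By_2',\,y_1)\ge\frac{|x|}{2\Lambda^3}.$$
Apply Proposition 2 to the reduced pair, with state $y_1/|y_1|$, input $y_2'/|y_1|$ and $\lambda=0$. Its hypotheses hold with constant $\Lambda^c$. It gives a gain $G$ of cost at most $\Lambda^c$ with $Gy_1=y_2'$. The Lipschitz bound on $V$ then gives (11).

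Set $C=U_2^\top-GU_1^\top$. By (10), $CB=U_2^\top B$ is invertible and $\|(CB)^{-1}\|\le\Lambda$. The gain $-(CB)^{-1}CA$ brings the frozen state into $\ker C$ in one step. The state then remains there, with reduced dynamics $\bar A+\bar BG$. The cost of this trajectory from $x$, with identity weights, is therefore at most $\Lambda^{c_1}|x|^2$ for an absolute constant $c_1$.

Take $Q(x)=I+\omega C^\top C$ with $\omega=16\Lambda^{c_1+4}$. Comparing the optimal frozen trajectory with the one just described gives
$$\omega|Cx|^2+\omega|Cx^+|^2\le\omega|Cx|^2+\Lambda^{c_1}|x|^2.$$
We have $Cy'=0$ and $x^+-y'\in\operatorname{im}B$, and $C$ is an isometry on $\operatorname{im}B$. Hence
$$|x^+-y'|=|Cx^+|\le\frac{|x|}{4\Lambda^2}.$$
Together with (11), this proves the claim. ∎

## V. Case study

Let $\operatorname{sat}$ be an odd, nondecreasing $C^1$ function that equals $1$ on $[1,\infty)$. We write planar states as $x=(p,q)$.

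### A. One input is not enough

Consider
$$A(x)=\begin{bmatrix}\alpha(x)&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\alpha(x)=4\operatorname{sat}\Big(\frac{8pq}{1+|x|^2}\Big).\tag{12}$$
The map $f$ is globally Lipschitz, because $|\nabla\alpha(x)|\,|x|$ is bounded. The frozen pairs are controllable. Their LQR costs are bounded, since $K=-[\alpha^2\ \ \alpha]$ makes $A+BK$ nilpotent. With zero input, the first step gives $q=0$, hence $\alpha=0$, and the second step reaches the origin. Thus (b) of Corollary 1 holds, as does every hypothesis of that corollary except the bound on $\sigma_2(B)$.

Nevertheless, *every sequence of frozen-stabilizing gains diverges from*
$$\Omega=\{(p,q):\ |p|\ge1,\ \ |p|\le|q|\le7|p|\}.$$

To see this, let $x\in\Omega$ and $z=|q/p|\in[1,7]$. The argument of $\operatorname{sat}$ has modulus at least $8z/(2+z^2)\ge1$. Hence $\alpha(x)=4\operatorname{sign}(pq)$, and
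$$|p^+|=4|p|+|q|\ge5|p|.$$
If $F=A(x)+BK$ is Schur, then $|\operatorname{tr}F|<2$ and $|\det F|<1$. The first component of the Cayley–Hamilton identity, applied to $x$, reads
$$\alpha(x)p^++q^+=(\operatorname{tr}F)p^+-(\det F)p.$$
The right side has modulus at most $2.2|p^+|$, so $1.8\le|q^+/p^+|\le6.2$. Thus $\Omega$ is invariant and $|p_t|\ge5^t$.

No choice of budget, weights or objective makes the SDP or the SDRE method stabilize (12) from $\Omega$ in this representation.

### B. Two inputs are not enough for Riccati weights

Append to (12) a third state $w^+=v$, driven by a new input $v$. The matrices are now $\operatorname{diag}(A(p,q),0)$ and $[e_2\ \ e_3]$. Corollary 1 applies, so one budget certifies a trajectory from every initial state.

Here $\operatorname{rank}[B\ \ AB]=3=m+1$. For any $Q,R\succ0$, the LQR gain has the form
$$K=-(R+B^\top WB)^{-1}B^\top WA.$$
Since $Ae_3=0$, we have $(A+BK)e_3=0$. The coordinates $(p,q)$ therefore evolve under the upper left block of $A+BK$. This block is a Schur closed-loop matrix for (12). By Section V-A, every choice of state-dependent or time-varying weights diverges from $\Omega\times\mathbb R$.

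Thus $m+2$ cannot be replaced by $m+1$ in Theorem 4. The example also shows that feasible points of (3) can stabilize a plant for which no weights $Q,R\succ0$ do so in the same representation.

### C. Minimizing the cost can destroy feasibility

The equalities (8) cannot simply be omitted from Theorem 3. Consider
$$A(x)=\frac34\begin{bmatrix}0&1-s\\1+s&0\end{bmatrix},\qquad s=\operatorname{sat}(p^2-q^2),\qquad B=\frac12I.$$
Let $\bar A$ be the value of $A$ at $s=0$. The constant choices $K=-2\bar A$ and $P=\frac{16}7I$ satisfy (3a) everywhere, and Assumption 1 holds with $V(x)=|x|$. These choices also solve the offline LMI of [1, Prop. 5], with $\Delta=\frac34I$ and $\epsilon=\frac{16}7$.

Start at $x_0=e_1$ and apply optimal solutions of (3). When $x_t$ lies on the first axis and $|x_t|\ge1$, we have $A_t=\frac32e_2e_1^\top$. The coupling constraint reads $P_t\succeq\pi_te_1e_1^\top$ for some $\pi_t\ge1$. At $t=0$, this inequality holds automatically with $\pi_0=1$.

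Writing $g=K_te_1$, we obtain from (3a)
$$\operatorname{tr}P_t+\operatorname{tr}K_tP_tK_t^\top\ge1+\pi_t\Big(1+\frac{(3+g_2)^2}4+|g|^2\Big)\ge1+\frac{14}5\pi_t.$$
Equality is attained by $K_t=-\frac35e_2e_1^\top$. It forces $g=-\frac35e_2$ and
$$P_t=\operatorname{diag}\Big(\pi_t,\ 1+\frac{36}{25}\pi_t\Big).$$
The off-diagonal entry vanishes because $P_t-\pi_te_1e_1^\top\succeq0$ has a zero diagonal entry.

The next state lies on the second axis, where the argument repeats by symmetry. Hence $|x_{t+1}|=\frac65|x_t|$ and $\pi_{t+1}=1+\frac{36}{25}\pi_t$, and every budget is eventually exceeded. So [1, Prop. 5] guarantees that a feasible sequence exists, but that guarantee does not extend to the sequence of optimal solutions.

## VI. Conclusions

We characterized the trajectories certified by the constraints of [1], up to polynomial changes of the constants. For uniformly regular pairs and Lipschitz dynamics, these constraints can certify stabilization whenever the plant is exponentially stabilizable. With one input they can exclude every convergent trajectory from an open set of states. Tuning the Riccati weights has a similar threshold, at $\operatorname{rank}[B\ \ AB]=m+2$.

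We have not optimized the exponent $c$. It also remains open when the gains and weights can be chosen continuously.

## Appendix

### A. Proof of Proposition 1

By (2), each of $n$, $\|K\|_F^2$ and $\sum_k\|F^k\|^2$ is at most $\Lambda$. Put $\mu=x^\top y$ and $h=d(y,x)$, and decompose
$$v:=(I-\lambda F)^{-1}x=\sum_{k\ge0}\lambda^kF^kx=\nu x+w,\qquad w\perp x.$$
Then $x=\nu(x-\lambda y)+(I-\lambda F)w$, and $\|I-\lambda F\|\le2\Lambda$. Taking components along $x$ and orthogonal to $x$ gives
$$|1-\nu(1-\lambda\mu)|\le2\Lambda|w|,\qquad|\nu\lambda|\,h\le2\Lambda|w|.$$
Since $|\lambda-\mu|\le\Lambda h$, it follows that $|1-\nu(1-\lambda^2)|\le3\Lambda^2|w|$. Also $1-\lambda^2\ge1/\Lambda$. Adding a suitable multiple of $w$ to $x$ therefore gives a vector $a$ with
$$a^\top x=1,\qquad a^\top v=\frac1{1-\lambda^2},\qquad|a|\le1+3\Lambda^3.$$
If $w=0$, the choice $a=x$ works.

Let $Q=aa^\top+I-xx^\top$ and $W=\sum_{k\ge0}(F^k)^\top QF^k$. For $\eta=px+q$ with $q\perp x$, we have $p=a^\top\eta-a^\top q$. This gives $|\eta|^2\le(2+|a|^2)\,\eta^\top Q\eta$. Consequently,
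$$\Lambda^{-c}I\preceq Q\preceq W\preceq\Lambda^cI.\tag{13}$$
The Cauchy–Schwarz inequality gives
$$x^\top Wx\ge\sum_k(a^\top F^kx)^2\ge(1-\lambda^2)(a^\top v)^2=\frac1{1-\lambda^2}.$$
Since $x^\top Qx=1$, we obtain
$$y^\top Wy=x^\top Wx-1\ge\lambda^2x^\top Wx.$$

Take $P=(x^\top Wx)W^{-1}$. The second line of (5) holds. By (13), $\|P\|$ and $\|P^{-1}\|$ are at most $\Lambda^c$, and $F^\top WF=W-Q\preceq(1-\Lambda^{-c})W$. The last inequality is equivalent to $FPF^\top\preceq(1-\Lambda^{-c})P$. This gives the first line of (5). ∎

### B. Proof of Proposition 2

We use two classical results.

*Corona theorem with bounds* [15, Ch. VIII]. If $\phi$ is a row of two holomorphic functions on the unit disc and $0<\delta\le|\phi|\le1$, then there is a holomorphic column $g$ with $\phi g=1$ and $|g|\le C\delta^{-4}$. The constant $C$ is absolute.

*Markov's inequality* [16, Ch. 5]. A real polynomial $p$ of degree at most $j$ satisfies $\max|p'|\le(j^2/\varrho)\max|p|$, with both maxima taken over $[-\varrho,\varrho]$.

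**Lemma 1.** *Let $(A,B)$ be $\Lambda$-regular and $|a_0|\le\Lambda$. Then there are a real vector $a$ and a gain $K_a$ such that*
$$|a-a_0|\le1/\Lambda,\qquad a^\top(A+BK_a)=0,\qquad J(A,B,K_a)\le\Lambda^c.$$

*Proof. Step 1: a two-parameter family of outputs.* Let $K_\circ$ be the LQR gain, $F_\circ=A+BK_\circ$, and $W$ the Riccati solution. Then $I\preceq W\preceq\Lambda I$ and
$$F_\circ^\top WF_\circ=W-I-K_\circ^\top K_\circ.$$
Hence $\|K_\circ\|^2\le\Lambda$, and $\|(I-\zeta F_\circ)^{-1}\|\le2\Lambda^{3/2}$ for complex $|\zeta|\le1$.

Let $E$ consist of the two leading right singular vectors of $B$, and define
$$D=BE,\qquad\Phi(\zeta)=(I-\zeta F_\circ)^{-1}D,\qquad\Theta(\zeta)=D^\top W\Phi(\zeta).$$
For $v\in\mathbb C^2$ and $\eta=\Phi(\zeta)v$, we have $Dv=\eta-\zeta F_\circ\eta$. Therefore
$$2\operatorname{Re}\,v^*\Theta v=|Dv|_W^2+|\eta|_W^2-|\zeta F_\circ\eta|_W^2\ge|v|^2/\Lambda^2.$$
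Thus $\|\Theta^{-1}\|\le2\Lambda^2$ on the closed disc. For $s\in\mathbb R^2$, put $a(s)=a_0+WDs$. Then
$$a(s)^\top\Phi(\zeta)=(s-\psi(\zeta))^\top\Theta(\zeta),\qquad\psi^\top:=-a_0^\top\Phi\,\Theta^{-1}.\tag{14}$$

*Step 2: an output far from having zeros.* Replacing $(I-\zeta F_\circ)^{-1}$ by the adjugate of $I-\zeta F_\circ$, in both $\Phi$ and $\Theta$, leaves $\psi$ unchanged. Hence $\psi=(p_1,p_2)/q$, where $p_1,p_2,q$ are real polynomials of degree at most $2n$ and $q$ has no zero in the closed disc.

If a real polynomial $H(s_1,s_2)$ has degree at most $4n$ in each variable, then $q^{8n}H(\psi)$ is a polynomial of degree at most $16n^2$. Since $(4n+1)^2>16n^2+1$, some such $H\ne0$ satisfies $H(\psi)\equiv0$.

Let $\varrho=1/(2\Lambda^3)$, and let $s_*$ maximize $|H|$ on $[-\varrho,\varrho]^2$. By Markov's inequality, each partial differentiation multiplies the maximum on this square by at most $16n^2/\varrho$. Taylor's formula gives, for $z\in\mathbb C^2$,
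$$|H(s_*+z)-H(s_*)|\le\Big(e^{16n^2(|z_1|+|z_2|)/\varrho}-1\Big)|H(s_*)|.$$
Since $e^{\sqrt2/3}<2$, the polynomial $H$ has no complex zero within distance $\varrho/(48n^2)$ of $s_*$. In particular, $|s_*-\psi(\zeta)|\ge\varrho/(48n^2)$ on the closed disc.

Take $a=a(s_*)$. Then $|a-a_0|\le\sqrt2\Lambda^2\varrho\le1/\Lambda$. By (14) and $n\le\Lambda$,
$$\Lambda^{-c}\le|a^\top\Phi(\zeta)|\le\Lambda^c\qquad(|\zeta|\le1).$$

*Step 3: holding the output at zero.* After rescaling, the corona theorem gives $g$ with $a^\top\Phi g=1$ and $|g|\le\Lambda^c$. Averaging $g(\zeta)$ with $\overline{g(\bar\zeta)}$ makes its Taylor coefficients real. Given an initial state $\xi_0$, define $v_j\in\mathbb R^2$ by
$$\hat v(\zeta)=\sum_{j\ge0}v_j\zeta^j=-g(\zeta)\,a^\top(I-\zeta F_\circ)^{-1}F_\circ\xi_0.$$
Under the inputs $u_j=K_\circ\xi_j+Ev_j$, the states satisfy
$$\sum_{j\ge0}\xi_{j+1}\zeta^j=(I-\zeta F_\circ)^{-1}F_\circ\xi_0+\Phi(\zeta)\hat v(\zeta).$$
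Hence $a^\top\xi_j=0$ for $j\ge1$. Parseval's identity gives
$$\sum_j(|\xi_j|^2+|u_j|^2)\le\Lambda^c|\xi_0|^2.\tag{15}$$

*Step 4: a static gain.* The vector $b=B^\top a$ is nonzero, because $a^\top\Phi(0)\ne0$. The inputs satisfying $a^\top(A\xi+Bu)=0$ are exactly
$$u=K'\xi+E'w,\qquad K'=-ba^\top A/|b|^2,$$
where the columns of $E'$ are an orthonormal basis of $b^\perp$. For these inputs, $|u|^2=|K'\xi|^2+|w|^2$.

Minimizing the left side of (15) over such inputs is therefore the LQR problem for $(A+BK',BE')$ with weights $I+K'^\top K'$ and $I$. By (15), its value is at most $\Lambda^c|\xi_0|^2$ for every $\xi_0$. Its optimal static feedback gives $K_a$. Summing the costs over an orthonormal basis of initial states gives $J(A,B,K_a)\le n\Lambda^c$. ∎

We now prove Proposition 2.

*Choice of $a$.* Write $y=\mu x+he$, where $h=d(y,x)$ and $e\perp x$ is a unit vector. By (4), $\lambda=\mu+sh$ for some $|s|\le\Lambda$. Let $\varsigma$ be the sign of $\lambda$, with $\varsigma=1$ if $\lambda=0$. Put
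$$\delta=\frac1{4\Lambda^2},\qquad a_0=x+(s+\varsigma\delta)e.$$
Apply Lemma 1, with a polynomially larger constant, to obtain a vector within distance $\delta/(2+2|a_0|)$ of $a_0$. Divide this vector by its inner product with $x$. We obtain $a$ and $K_a$ such that, with $F_a=A+BK_a$,
$$a^\top x=1,\qquad|a-a_0|\le\delta,\qquad a^\top F_a=0,\qquad J(A,B,K_a)\le\Lambda^c.$$
The number $\theta=a^\top y$ lies between $\lambda$ and $\lambda+2\varsigma\delta h$. Since $h\le\Lambda$,
$$|\lambda|\le|\theta|\le1-\frac1{2\Lambda}.$$

*Choice of $K$.* Let $\Pi=I-xa^\top$, the projection onto $a^\perp$ along $x$. Define
$$K=K_a\Pi+ua^\top,\qquad F=A+BK=F_a\Pi+ya^\top.$$
Then $Kx=u$, $Fx=y$, and $F=F_a$ on $a^\perp$. The matrix
$$G=\sum_{j\ge0}F_a^j\,\Pi\Pi^\top(F_a^j)^\top$$
satisfies $Ga=0$, $G-FGF^\top=\Pi\Pi^\top$ and $\operatorname{tr}G\le\Lambda^c$.

*Choice of $P$.* Put
$$\epsilon=\frac{1-\theta^2}2\ge\frac1{4\Lambda},\qquad\tau=\epsilon+\frac{|y|^2}\epsilon,\qquad P=xx^\top+\tau G.$$
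Write any $\eta\in\mathbb R^n$ as $\eta=pa+q$, with $p=x^\top\eta$ and $q=\Pi^\top\eta$. The Cauchy–Schwarz inequality gives
$$(y^\top\eta)^2=(\theta p+y^\top q)^2\le(\theta^2+\epsilon)\Big(p^2+\frac{|y|^2|q|^2}\epsilon\Big).$$
Since $\theta^2+\epsilon=1-\epsilon$,
$$\eta^\top(P-FPF^\top)\eta=p^2-(y^\top\eta)^2+\tau|q|^2\ge\epsilon(p^2+|q|^2)\ge\frac{\epsilon\,|\eta|^2}{1+|a|^2}.$$
Thus $P-FPF^\top\succeq\Lambda^{-c}I$. As $P\succeq0$, this also shows $P\succ0$. Both $\|K\|$ and $\operatorname{tr}P$ are at most $\Lambda^c$, which gives the cost bound.

Finally, $Pa=x$. Hence $x^\top P^{-1}x=a^\top x=1$, and
$$y^\top P^{-1}y\ge\frac{(a^\top y)^2}{a^\top Pa}=\theta^2\ge\lambda^2.\qquad∎$$

## References

[1] X. Dai, "Semi-definite programs for online control of nonlinear systems with stability guarantees," arXiv:2604.16991, 2026.

[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

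[3] T. Çimen, "State-dependent Riccati equation (SDRE) control: A survey," in *Proc. 17th IFAC World Congress*, 2008.

[4] P. Tsiotras, M. Corless, and M. Rotea, "Counterexample to a recent result on the stability of nonlinear systems," *IMA J. Math. Control Inform.*, vol. 13, 1996.

[5] P. Benner and J. Heiland, "Exponential stability and stabilization of extended linearizations via continuous updates of Riccati based feedback," arXiv:1607.08441, 2016.

[6] Y. Huang and W.-M. Lu, "Nonlinear optimal control: Alternatives to Hamilton–Jacobi equation," in *Proc. IEEE Conf. Decision and Control*, 1996.

[7] J. S. Shamma and J. R. Cloutier, "Existence of SDRE stabilizing feedback," *IEEE Trans. Autom. Control*, vol. 48, no. 3, 2003.

[8] J. R. Cloutier, D. T. Stansbery, and M. Sznaier, "On the recoverability of nonlinear state feedback laws by extended linearization control techniques," in *Proc. American Control Conf.*, 1999.

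[9] S. Dolgov, D. Kalise, and L. Saluzzi, "Optimizing semilinear representations for state-dependent Riccati equation-based feedback control," arXiv:2202.11801, 2022.

[10] L. Saluzzi, "The state-dependent Riccati equation in nonlinear optimal control: Analysis and numerical approximation," arXiv:2503.01587, 2025.

[11] E. B. Erdem and A. G. Alleyne, "Design of a class of nonlinear controllers via state dependent Riccati equations," *IEEE Trans. Control Syst. Technol.*, vol. 12, no. 1, 2004.

[12] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Autom. Control*, vol. 20, no. 4, 1975.

[13] C. A. Harvey and G. Stein, "Quadratic weights for asymptotic regulator properties," *IEEE Trans. Autom. Control*, vol. 23, no. 3, 1978.

[14] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

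[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
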